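# How Many Random Splits Does a Factor Need?

Claude

*Autonomous unpublished manuscript*

Random survival forests split a factor with many labels by drawing "nsplit" complementary pairs at random and keeping the best. We determine the statistical cost of this device. With $d$ factors of $L$ labels each, the critical sample size is

$$L\,(L/K)^{d-1},\qquad K\approx\min\{L,\ \log_2\text{nsplit}\}.$$

Below this order, a forest is inconsistent even in a Cox model, whatever its splitting rule, node size and number of trees. Above it, a bootstrapped log-rank forest that takes the factors in rotation is consistent for survival functions monotone in an unknown ordering of the labels. For that forest the transition is total: below the threshold, its prediction asymptotically does not depend on the features. The same holds, up to a factor $L^{o(1)}$, when one factor is drawn at random in each node. Thus exhaustive splitting accommodates any $L=o(n)$, whereas polynomially many random splits accommodate only about $n^{1/d}$ labels.

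## 1 Introduction

Random forests (Breiman, 2001), and their extension to right-censored data, random survival forests (RSF; Ishwaran et al., 2008), grow trees by searching each node for a good split. For an ordered variable the search is a single scan. For a factor with $L$ labels there are $2^{L-1}-1$ complementary pairs to compare. In regression and two-class problems it is enough to sort the labels (Breiman et al., 1984), but this shortcut does not carry over to survival outcomes (Wright and König, 2019).

Ishwaran and Kogalur (2008) proposed to draw nsplit pairs at random and keep the one with the largest log-rank statistic. On data whose continuous variables had been cut into as many as 30 labels, they found that 50 random pairs gave good prediction error. They also proved consistency of RSF on a fixed finite feature space. In their proof every tree eventually isolates every point, so the way splits are found plays no role. This leaves the question of what is lost by examining so few pairs when the data are too scarce to fill the feature space.

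We answer the question by letting $L$ and nsplit grow with $n$. The parameter nsplit turns out to act only through its logarithm. If it is polynomial in $n$, a forest needs about as many cases as the feature space has points, even when the hazard has only $O(L)$ parameters. With exhaustive splitting, a diverging number of cases per label is enough. We locate the threshold throughout the range between these extremes (Section 4).

Earlier theory does not address this. Cui et al. (2022) proved consistency of survival forests with ordered covariates. Scornet, Biau and Vert (2015), Chi et al. (2022) and Klusowski and Tian (2024) treated greedy regression forests that search all cut points. Tan, Agarwal and Yu (2022) showed that single trees have dimension-dependent rates in additive models, a limitation of leaf averaging rather than of the search. Random subsets of labels are also used in the extremely randomized trees of Geurts, Ernst and Wehenkel (2006). Au (2018) and Wright and König (2019) studied the handling of factors empirically. We know of no earlier consistency threshold in terms of the number of labels and the number of random splits.

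Our lower bound rests on a stopping argument and on the symmetry of labels that are missing from a node. The upper bound borrows two familiar ideas. One is to show that a heterogeneous node admits a useful split, as in the regression papers above. The other is to count data-dependent partitions (Lugosi and Nobel, 1996; Wager and Walther, 2015).

## 2 Random splitting algorithm

A node is a rectangle $h=A_1\times\cdots\times A_d$, where $A_j$ is a set of $\ell_j=\ell_j(h)$ labels. A label of factor $j$ is *present* in $h$ if an in-bag case in $h$ carries it, and *absent* otherwise. Let $s_j(h)$ be the number of present labels. Factor $j$ is *available* if $s_j(h)\ge2$.

A *candidate* for an available factor is drawn by tossing a fair coin for each label, conditionally on the present labels not all falling on one side. So the present labels form a uniformly random complementary pair, and absent labels are assigned at random, as in Geurts et al. (2006). Another treatment of absent labels is considered in Section 5.

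Write $M$ for nsplit. The *log-rank forest* is built as follows.

1. Grow one tree on each of $B$ bootstrap samples of size $n$.
2. In each node choose the candidate factors. Under *random selection* these are the first $p$ available factors in a uniformly random ordering. Under *cyclic selection* there is one: the first available factor, in cyclic order, after the one used to split the parent. The root starts from factor 1.
3. Draw $M$ independent candidates for each candidate factor. A split is *admissible* if both daughters contain at least $d_0$ in-bag events, counted with multiplicity. Use the admissible candidate with the largest log-rank statistic, breaking ties without regard to absent labels. If there is none, the node is terminal.
4. Attach the Kaplan–Meier (KM) curve to each terminal node, and average the trees to obtain $\hat S_e(t|\mathbf x)$.

The log-rank statistic is

$$\chi^2=\frac{\big\{\sum_t(D_{1,t}-\hat\pi_tD_t)\big\}^2}{\sum_t\hat\pi_t(1-\hat\pi_t)\frac{Y_t-D_t}{Y_t-1}D_t},\qquad \hat\pi_t=\frac{Y_{1,t}}{Y_t},$$

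with $0/0=0$. Here $D_t$ and $Y_t$ count events and cases at risk in the node, and the subscript 1 refers to the left daughter. The value $M=\infty$ is allowed and gives exhaustive splitting.

The lower bound covers a much wider class. An *$M$-split forest* is an average of trees, identically distributed given the data, in which each split is chosen from at most $M$ candidates per factor. Everything else is arbitrary: the in-bag set, the choice of factor and candidate, the stopping rule, and the $[0,1]$-valued terminal curves. These decisions may use the learning data, outside randomness, the way the candidates drawn so far divide the present labels, and even the true survival function. They may not use the coins tossed for absent labels.

## 3 The feature space

Let $\mathscr X=\{1,\dots,L\}^d$, with $d\ge2$ fixed, and let $\mu$ be the uniform distribution on $\mathscr X$. Write $\mu(f)=\int f\,d\mu$ and $\|f\|_1=\mu(|f|)$. Let $E_j$ be the operator that averages over coordinate $j$. For nonempty $J\subseteq\{1,\dots,d\}$ put

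$$\Delta_J=\prod_{j\in J}(I-E_j).$$

Thus $\Delta_Jf$ is the part of $f$ that involves all the factors in $J$.

In Section 4 we assume $M\ge\log L$. The lower bound applies to smaller values by rounding up. Define

$$K=\min\{L,\ 1+\lfloor\log_2M\rfloor\},\qquad n_r=L\,(L/K)^{r-1}.$$

Informally, $n_r$ arises as follows. Choosing among $M$ candidates controls the destination of about $K$ labels. While a factor has many more than $K$ labels in a node, splitting on it halves the data and learns almost nothing. By the time each of $r$ factors has been reduced to $K$ labels, a node holds $n(K/L)^r$ cases. These suffice to show $K$ labels only if $n\gtrsim n_r$.

## 4 Properties of randomly split forests

### 4.1 Assumptions

The learning data $\mathscr L$ are $n$ independent copies of $(\mathbf X,T,\delta)$, where $\mathbf X\sim\mu$, $T=\min(T^o,C)$ and $\delta=I(T^o\le C)$. Limits are taken as $n,L\to\infty$. The quantities $M$, $B$, $d_0$ and $S(t|\mathbf x)=\mathbb P\{T^o>t\mid\mathbf X=\mathbf x\}$ may vary with $n$. We assume:

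- The censoring time has a fixed law on $[0,\tau]$, is independent of $(\mathbf X,T^o)$, and satisfies $\mathbb P\{C=\tau\}>0$.
- The hazard satisfies $0<\alpha_-\le\alpha(t|\mathbf x)\le\alpha_+<\infty$ on $[0,\tau]$.
- The labels of each factor have an ordering, unknown to the algorithm, in which $S(t|\mathbf x)$ is nonincreasing for every $t$ and all values of the other factors.

The last condition holds in every Cox model with main effects only. A forest is *consistent* if

$$\mathscr R_n=\mathbb E\int\sup_{t\le\tau}|\hat S_e(t|\mathbf x)-S(t|\mathbf x)|\,\mu(d\mathbf x)\to0.$$

Let $\bar S=\mathbb E(\hat S_e\mid\mathscr L)$ denote the forest with infinitely many trees.

### 4.2 Inconsistency below the threshold

The first theorem uses none of the distributional assumptions.

**Theorem 1.** *There is a constant $c=c(d)$ such that, for every learning set of size $n$, every $M$-split forest, every $t$ and every set $J$ of $r\ge1$ factors,*

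$$\|\Delta_J\bar S(t|\cdot)\|_1\le c\,(n/n_r)^{1/(2r)}.$$

Since $\|\Delta_Jf\|_1\le2^r\|f\|_1$, Jensen's inequality gives

$$2^r\mathscr R_n\ge\|\Delta_JS(t|\cdot)\|_1-c\,(n/n_r)^{1/(2r)}.\tag{1}$$

Consider the discretized Cox model

$$\alpha(t|\mathbf x)=\exp\Big(\sum_{j=1}^d\beta_jx_j/L\Big),\qquad\text{with fixed }\beta_j\ne0.\tag{2}$$

Put $g(l)=l/L-(L+1)/(2L)$ and $\varphi_0(\mathbf x)=\prod_jg(x_j)$. Then $|\varphi_0|\le1$ and $\Delta_J\varphi_0=\varphi_0$ for every $J$. Uniformly in $L$,

$$\mu\big(S(t|\cdot)\varphi_0\big)=-t\prod_j\mu\big(e^{\beta_jx_j/L}g(x_j)\big)+O(t^2).\tag{3}$$

Each factor in the product has a nonzero limit. For a small fixed $t$, the quantity (3), and hence $\|\Delta_JS(t|\cdot)\|_1$, is therefore bounded away from zero. Taking $r=d$ in (1) gives the following.

**Corollary 1.** *In model (2), if $n/n_d\to0$, no $M$-split forest is consistent.*

### 4.3 Collapse of the forest

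Theorem 1 leaves room for a forest to learn main effects. With one candidate factor per node, even these are lost.

**Theorem 2.** *Consider the log-rank forest with any $d_0\ge1$. Suppose that either*

*(a) selection is cyclic and $n/n_d\to0$, or*

*(b) selection is random with $p=1$, and $n/n_d\le L^{-\eta}$ for a fixed $\eta>0$.*

*Then $\mathbb E\|\bar S(t|\cdot)-\mu(\bar S(t|\cdot))\|_1\to0$ for every $t\le\tau$.*

### 4.4 Consistency above the threshold

**Theorem 3.** *Let $\omega=\max\{K/d_0,\ d_0n_d/(Kn)\}$. The log-rank forest is consistent, for any $B\ge1$, in each of the following cases:*

*(a) selection is cyclic and $\omega\to0$;*

*(b) selection is random with $p=1$, and $\omega\le L^{-\eta}$ for a fixed $\eta>0$;*

*(c) selection is random with any $p$, $K=L$, and $\omega\to0$.*

For $n\ge n_d$, the choice $d_0=\lceil K\sqrt{n/n_d}\,\rceil$ gives $\omega\le2\sqrt{n_d/n}$. So consistency is attainable whenever $n/n_d\to\infty$, which matches Corollary 1. Solving for $K$ answers the question in the title. When $L\ll n$ and $n\le L^{d-\eta}$, the critical number of random splits is given by

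$$\log(\text{nsplit})\asymp(L^d/n)^{1/(d-1)}.$$

## 5 Consequences for discretized variables

Ishwaran and Kogalur (2008) cap nsplit at the size of the node, so that at most $n$ candidates are drawn per factor. In this range we can locate the critical granularity for every $p$.

**Corollary 2.** *Consider model (2) and the log-rank forest under random selection with any $p$.*

*(i) Suppose that between $1$ and $n$ candidates are drawn for each candidate factor. If $n=o(L^d/(\log L)^{d-1})$, the forest is inconsistent for every choice of $d_0$. If $n/(L^d\log L)\to\infty$, it is consistent with $d_0$ fixed.*

*(ii) With exhaustive splitting and $d_0=\lceil\sqrt{nL}\,\rceil$, the forest is consistent whenever $n/L\to\infty$.*

Software often sends all absent labels to the same daughter (Au, 2018). The obstruction persists under that convention.

**Theorem 4.** *Modify a bootstrapped $M$-split forest so that, at every split, the absent labels go together to a daughter chosen by the splitting rule. Suppose that $M\le n$, that $n=o(L^d/(\log L)^{5(d-1)})$, and that the procedure is equivariant under renaming of labels. Then it is inconsistent in model (2).*

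### 5.1 Remarks

1. Theorem 1 applies equally to regression and classification forests with predictions in $[0,1]$, including extremely randomized trees.
2. The results are asymptotic and concern estimation of the survival function. They do not contradict the good prediction error observed at $L\le30$, since a forest can rank cases well while estimating their curves poorly.
3. We do not determine the behavior when $n/n_d$ has a finite positive limit. For $p\ge2$ and intermediate values such as $K=\sqrt L$, the lower bound holds, but we do not show that the log-rank forest attains it.

## 6 Proofs

Unless stated otherwise, constants depend only on $d$, $\tau$, $\alpha_\pm$ and $\mathbb P\{C=\tau\}$. Through the proof of Theorem 1 they depend only on $d$, and we condition on $\mathscr L$. We suppose that $M$ candidates are drawn for every available factor in every node, whether or not they are used. A split on factor $j$ is encoded by signs $\xi_l=\pm1$, $l\in A_j$, with $+1$ for the left daughter.

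Fix $\varphi:\mathscr X\to[-1,1]$ and $z>0$. Let $\mathbf x^{j,l}$ be $\mathbf x$ with coordinate $j$ set to $l$, and put

$$\bar\varphi_j(h,\mathbf x)=\ell_j^{-1}\sum_{l\in A_j}\varphi(\mathbf x^{j,l}).$$

A node $h\ni\mathbf x$ is *wild* for $\mathbf x$ if some candidate at $h$, on some factor $j$, has

$$\max\Big\{\Big|\sum_l\xi_l\Big|,\ \Big|\sum_l\xi_l\varphi(\mathbf x^{j,l})\Big|\Big\}>\sqrt{z\ell_j}.$$

The point $\mathbf x$ is *tame* if no node is wild for it.

**Lemma 1.** *There is $c_0\ge1$ such that the following hold for $z\ge c_0K$.*

*(i) Each $\mathbf x$ is tame with probability at least $1-e^{-z/4}$.*

*(ii) If $\mathbf x$ is tame and $h\ni\mathbf x$ is reached after $m$ splits on $j$, then $|\sqrt{\ell_j(h)}-\sqrt{L2^{-m}}|\le3\sqrt z$.*

*(iii) If in addition $E_j\varphi=0$, and all these splits were made in nodes with $\ell_j\ge\Lambda\ge4z$, then $|\bar\varphi_j(h,\mathbf x)|\le30\sqrt{z/\Lambda}$.*

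*Proof.* Suppose a node that is not wild is split on $j$, and $\ell_j$ changes from $\ell$ to $\ell'$. Then $|\ell'-\ell/2|\le\sqrt{z\ell}/2$, so $|\sqrt{\ell'}-\sqrt{\ell/2}|\le\sqrt{z/2}$. Iterating gives (ii).

If $\ell\ge4z$, then $\ell/4\le\ell'\le3\ell/4$, and $\bar\varphi_j$ changes by

$$\frac1{2\ell'}\Big|\sum_l\xi_l\big(\varphi(\mathbf x^{j,l})-\bar\varphi_j\big)\Big|\le4\sqrt{z/\ell}.$$

It vanishes at the root, and $4/(1-\sqrt{3/4})<30$. This gives (iii).

If $K=L$, no node is wild. Otherwise $\log L\le M<2^K$. A candidate is a fair sign vector conditioned on an event of probability at least $1/2$. By the inequality of Hoeffding (1963), a node is wild with probability at most $8dMe^{-z/2}$, given the past.

The proof of (ii) applies down to the first wild node. Hence $\ell_j\le16z$ after $\lceil\log_2L\rceil$ splits on $j$, and each later split on $j$ removes a label. The first wild node therefore has depth at most $d(\lceil\log_2L\rceil+16z)$. It exists with probability $O((2^K+z)2^Ke^{-z/2})$, which is at most $e^{-z/4}$ if $c_0$ is large. □

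The *skeleton* of a tree records the factor split in each node, the routing of the in-bag cases, and the terminal curves. Regard each split as tossing a coin for every absent label in $\{1,\dots,L\}$. Given the skeleton, these coins are independent and fair.

**Lemma 2.** *Fix $t$ and a set $J$ of $r$ factors, and let $\varphi=2^{-r}\Delta_J\,\mathrm{sign}(\Delta_J\bar S(t|\cdot))$. Let $\mathscr H$ be a partition of $\mathscr X$ into nodes of one tree, each assigned a factor $j(h)\in J$. Suppose that membership of $h$ in $\mathscr H$, and $j(h)$, are determined by the skeleton and the coins tossed above $h$. Then*

$$2^{-r}\|\Delta_J\bar S(t|\cdot)\|_1\le\mathbb E\Bigg[\sum_{h\in\mathscr H}\int_h|\bar\varphi_{j(h)}(h,\mathbf x)|\,d\mu+\sum_{\substack{h\in\mathscr H\\ \text{not terminal}}}\frac{s_{j(h)}(h)}{L^d}\prod_{j\ne j(h)}\ell_j(h)\Bigg].$$

*Proof.* The operator $\Delta_J$ is an orthogonal projection. So $|\varphi|\le1$, $E_j\varphi=0$ for $j\in J$, and the left side equals $\mu(\bar S(t|\cdot)\varphi)$.

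Suppose that $\psi:h\to[0,1]$ is unchanged when one absent label of factor $j$ is replaced by another. Fix the other coordinates. Then $\psi$ is constant in $x_j$ apart from $s_j(h)$ labels, so

$$\Big|\sum_{l\in A_j}(\psi\varphi)(\mathbf x^{j,l})\Big|\le\Big|\sum_{l\in A_j}\varphi(\mathbf x^{j,l})\Big|+s_j(h).$$

Summing over the other coordinates,

$$\Big|\int_h\psi\varphi\,d\mu\Big|\le\int_h|\bar\varphi_j(h,\mathbf x)|\,d\mu+\frac{s_j(h)}{L^d}\prod_{j'\ne j}\ell_{j'}(h).\tag{4}$$

If $\psi$ is constant, the last term can be dropped.

Labels absent from $h$ are absent from all its descendants, and their coins there are exchangeable. So (4) applies to the conditional expectation of the tree's prediction on $h$, given the skeleton and the coins above $h$. Sum over $\mathscr H$ and take expectations. □

Note that each term of the second sum in Lemma 2 is at most $\mu(h)$, and that $\sum_{h\in\mathscr H}s_{j(h)}(h)\le n$.

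*Proof of Theorem 1.* Let $\rho=n/n_r$, which we may assume to be small. Set

$$R=\rho^{-2/(2r-1)},\qquad\Lambda=RK,\qquad z=c_0K+4\log R,$$

so that $\Lambda\ge4z$. Stop each path at the first node that is terminal or has $\ell_j\le\Lambda$ for all $j\in J$. The stopped nodes form $\mathscr H$.

If a stopped node has $\ell_j>\Lambda$ for some $j\in J$, it is terminal, and we let $j(h)$ be that factor. Otherwise let $j(h)$ be the factor on which its parent was split, or any member of $J$ if $h$ is the root. In every case $j(h)\in J$, and all splits on $j(h)$ above $h$ were made in nodes with more than $\Lambda$ labels of that factor.

By Lemmas 1 and 2,

$$2^{-r}\|\Delta_J\bar S(t|\cdot)\|_1\le e^{-z/4}+30\sqrt{\frac z\Lambda}+\frac{n\Lambda^{r-1}}{L^r}\le\frac1R+30\sqrt{\frac{c_0+4\log R}R}+\rho R^{r-1}.$$

Both $R^{-1/2}$ and $\rho R^{r-1}$ equal $\rho^{1/(2r-1)}$. The right side is therefore $O(\rho^{1/(2r)})$. □

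For Theorems 2 and 3 we no longer condition on $\mathscr L$. From here on $\mathbf X\sim\mu$ is an independent test point, and "the path" means its path in one tree.

For a rectangle $h$, let $P_h$ be the law of $(T,\delta)$ given that the feature lies in $h$. Let $N_h$ be the in-bag count, and let $\hat P_h$ be the in-bag counting measure of $(T,\delta)$ in $h$, divided by $n\mu(h)$. Call $h$ *$\varepsilon$-accurate* if $|\hat P_h-P_h|\le\varepsilon$ on all the sets $\{T\ge t\}$ and $\{T\le t,\delta=1\}$. There is $c_1>0$ with $P_h\{\delta=1\}\ge2c_1$. We always take $\varepsilon\le c_1$, so that

$$\text{an accurate rectangle }h\text{ contains at least }c_1n\mu(h)\text{ events.}\tag{5}$$

We generate candidates as follows. In every node, for every $j$ with $\ell_j\ge2$, draw $M$ *trials*: independent, uniformly random, nonempty proper subsets of $A_j$. A trial that separates the present labels serves as a candidate. If it does not, and $j$ is available, a fresh candidate replaces it. This gives the correct distribution.

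A partition is *reachable* if it is obtained by pruning the grown tree and then splitting some of the resulting leaves by one trial each.

**Lemma 3.** *For each $\varepsilon$ there is a random variable $Z$, with mean bounded by a constant depending also on $\varepsilon$, such that every reachable partition $\Pi$ satisfies*

$$b(\Pi):=\sum_{h\in\Pi,\ h\text{ inaccurate}}\big(n\mu(h)+N_h\big)\le ZK|\Pi|.$$

*Proof.* Write $W_i$ for the learning cases and $W_i^*$ for the bootstrap cases. For $|\psi|\le1$, the inequalities $y^n\le e^{n(y-1)}$ for $y\ge0$ and $\exp(e^\psi-1)\le1+\psi+4\psi^2$ give

$$\mathbb E\,e^{\sum_i\psi(W_i^*)}=\mathbb E\Big(\frac1n\sum_ie^{\psi(W_i)}\Big)^n\le\big(\mathbb E\exp(e^\psi-1)\big)^n\le e^{n\mathbb E(\psi+4\psi^2)}.$$

Thus $\Psi(\psi)=\sum_i\psi(W_i^*)-n\mathbb E(\psi+4\psi^2)$ satisfies $\mathbb P\{\Psi(\psi)\ge y\}\le e^{-y}$. Also $\Psi$ is additive over functions with disjoint supports.

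By bracketing at quantiles, an inaccurate $h$ has error above $\varepsilon/2$ on a set $Q$ from a nonrandom list of size $O(1/\varepsilon)$. If $N_h\ge2n\mu(h)$, take $\psi_h=I_h/8$. Otherwise take $\psi_h=\pm(\varepsilon/16)I_{h\times Q}$, with the sign of the error. In both cases

$$\Psi(\psi_h)\ge c_2(n\mu(h)+N_h),\qquad c_2=\varepsilon^2/192.$$

For any fixed family $\Pi$ of disjoint rectangles, a union bound over the choices of the $\psi_h$ gives

$$\mathbb P\{b(\Pi)\ge y\}\le c_3^{|\Pi|}e^{-c_2y},\qquad c_3=O(1/\varepsilon).\tag{6}$$

Now fix a binary tree with a factor and a subset specified in each internal node. Given the bootstrap sample, the draws may be made in advance, independently for all rectangles. A specified subset of $\ell$ labels occurs as a trial or candidate with probability at most $\min(1,4M2^{-\ell})\le2^{K+2-\ell}$. The conditional probability that the fixed tree is reachable is at most the product of these bounds over its internal nodes.

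The sum of $\prod2^{-\ell}$ over all such trees with $k$ leaves is at most $(4d)^k$. Let $Z$ be the maximum of $b(\Pi)/(K|\Pi|)$ over reachable partitions. Then

$$\mathbb P\{Z\ge y\}\le\sum_{k\ge1}\big(4d\,2^{K+2}c_3e^{-c_2yK}\big)^k.$$

For large $y$ this decays exponentially, uniformly in $K\ge1$. □

For an integer $\kappa\ge1$, call a node *$\kappa$-regular* if, for every $j$ with $\ell_j\ge2$, both daughters of the first trial on $j$ contain at least $\kappa$ events. In such a node every factor with $\ell_j\ge2$ is available. A $d_0$-regular node is split unless it is a single point.

**Lemma 4.** *The probability that the path contains a node of depth at most $k$ that is not $\kappa$-regular is $O\big(\sqrt{(K+\kappa)2^k/n}\big)$.*

*Proof.* Fix a depth $i$ and a factor $j$, and take $\varepsilon=c_1$. For a node of depth $i$ with $\ell_j\ge2$, let $q(h)$ be the smaller of the two proportions in its first trial on $j$. The bound $\mathbb E(1+\mathrm{Bin}(\ell,1/2))^{-1}\le2/(\ell+1)$ gives $\mathbb E[1/q(h)\mid h]\le16$.

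If this trial has a daughter with fewer than $\kappa$ events, then by (5) the daughter is inaccurate or has mass below $\kappa/(c_1n)$. Summing over such nodes and using Lemma 3,

$$\sum q(h)\mu(h)\le(2ZK+\kappa/c_1)\,2^i/n.$$

By Cauchy–Schwarz their expected total mass is $O(\sqrt{(K+\kappa)2^i/n})$. Sum over $j$ and $i\le k$. □

The *lead* factor of a node is its first available factor in the ordering of Step 2. Under cyclic selection, a factor that stays available leads at least once in any $d$ consecutive nodes of the path. Under random selection, the first entries of the orderings along the path are independent and uniform, and each leads if it is available. We extend this sequence independently past the terminal node.

In both of the next two theorems, put $\gamma=\lceil(\log L)^{2/3}\rceil$ in case (b) and $\gamma=0$ otherwise.

*Proof of Theorem 2.* Telescoping gives $\|f-\mu(f)\|_1\le\sum_j\|\Delta_{\{j\}}f\|_1$, so it suffices to treat $J=\{j\}$. Set

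$$\rho=n/n_d,\qquad R=\rho^{-2/(2d-1)},\qquad\Lambda=RK,\qquad z=K\sqrt R.$$

Then $R\to\infty$, $2^\gamma=R^{o(1)}$, $\rho R^{d-1}=R^{-1/2}$ and $\rho R^d=R^{1/2}$.

If $L\le\Lambda$, Lemma 2 with $\mathscr H=\{\mathscr X\}$ gives the bound $n/L\le\rho R^{d-1}\to0$. Otherwise let $m=\lceil\log_2(L/\Lambda)\rceil$, and let $\mathscr H$ be the leaves of the tree pruned at depth $dm$.

Since $K2^{dm}/n=O(1/(\rho R^d))\to0$, the path is 1-regular to that depth with probability tending to one. With probability tending to one $\mathbf X$ is also tame. In case (b), Chebyshev's inequality shows that with probability tending to one each factor occurs between $m-\gamma$ and $m+\gamma$ times among the first $dm$ first entries.

Work on these events, and put $\Lambda_0=2^{-\gamma}\Lambda/4$, so that $z=o(\Lambda_0)$. We use induction along the path, with Lemma 1(ii). A factor split at most $m+\gamma$ times retains at least $\Lambda_0$ labels, and so is available. Hence no factor is skipped, and none is split more than $m+\gamma$ times. If the path reaches depth $dm$, each factor has been split at least $m-\gamma$ times and has at most $2^{\gamma+1}\Lambda$ labels.

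Lemmas 1(iii) and 2 now give

$$\tfrac12\mathbb E\|\Delta_{\{j\}}\bar S(t|\cdot)\|_1\le o(1)+30\sqrt{z/\Lambda_0}+2^{(\gamma+1)(d-1)}\rho R^{d-1}\to0.\qquad\square$$

We turn to the log-rank statistic. Let $\nu$ be the equal mixture of the law of $C$ and the uniform law on $[0,\tau]$, and let $\|\cdot\|$ be the $L^2(\nu)$ norm. Under every $P_h$, the law of $T$ has a $\nu$-density bounded above and below by positive constants. Let $S_h$ be the average of $S(\cdot|\mathbf x)$ over $h$, and let $F_h(t)=P_h\{T\le t,\delta=1\}$.

For a split of $h$ into $h_1,h_2$, put $q_i=\mu(h_i)/\mu(h)$ and $\pi=q_1S_{h_1}/S_h$. Define

$$U=q_1\!\int(1-\pi)\,dF_{h_1}-q_2\!\int\pi\,dF_{h_2},\qquad V=\int\pi(1-\pi)\,dF_h,\qquad\Gamma=q_1q_2\|S_{h_1}-S_{h_2}\|^2.$$

The next lemma is uniform in $q_1$. This matters because log-rank splitting favors unbalanced splits (Su, 2025). The integration by parts behind (7) is of a classical kind (Gill, 1980).

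**Lemma 5.** *We have*

$$U=q_1-P_h(\pi(T)),\tag{7}$$

*as well as $|U|=O(q_1q_2)$ and $U^2\le U^2/V=O(\Gamma)$. If both daughters are $\varepsilon$-accurate and $\varepsilon$ is small, then $\chi^2/(n\mu(h))=U^2/V+O(\varepsilon)$.*

*Proof.* Let $\alpha_i=-S_{h_i}'/S_{h_i}\in[\alpha_-,\alpha_+]$. Then $dF_{h_i}=\mathbb P\{C\ge t\}S_{h_i}\alpha_i\,dt$ and $\pi'=\pi(1-\pi)(\alpha_2-\alpha_1)$. Hence

$$U=-\int_0^\tau P_h\{T\ge t\}\,\pi'(t)\,dt,$$

which is (7). Since $q_1-\pi=q_1q_2(S_{h_2}-S_{h_1})/S_h$, we get $|U|=O(q_1q_2\|S_{h_1}-S_{h_2}\|)$. Also $V\le1$ and $V\asymp q_1q_2$. This proves the first claims.

Accuracy gives each daughter's at-risk process a relative error $O(\varepsilon)$, so $\hat\pi-\pi=O(\varepsilon q_1q_2)$. Since $F_h$ is continuous, $D_t/Y_t=O(\varepsilon)$, and the correction for ties is $1+O(\varepsilon)$.

The functions $q_1(1-\pi)$, $q_2\pi$ and $\pi(1-\pi)$ have supremum and total variation $O(q_1q_2)$. Integrating by parts, the log-rank score and variance, divided by $n\mu(h)$, are $U+O(\varepsilon q_1q_2)$ and $V+O(\varepsilon q_1q_2)$. The last claim follows. □

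Define the variation due to factor $j$ within $h$ by

$$v_j(h)=\frac1{2\ell_j^2\,\mu(h)}\sum_{l,l'\in A_j}\int_h\|S(\cdot|\mathbf x^{j,l})-S(\cdot|\mathbf x^{j,l'})\|^2\,d\mu.$$

This is an average conditional variance. Therefore every split satisfies

$$q_1v_j(h_1)+q_2v_j(h_2)\le v_j(h)\le1.\tag{8}$$

**Lemma 6.** *There is $c_4>0$ with the following property. If $v_j(h)\ge\theta>0$ and $\ell_j\le RK$, where $R\ge1$, then with probability at least $1/5$ some trial on $j$ has $U\ge c_4\theta/R$.*

*Proof.* Let $S_l$ be the average of $S$ over $h\cap\{x_j=l\}$, and put $u_l=1-P_h(S_l(T)/S_h(T))$. Then $\sum_lu_l=0$, and (7) gives $U=(2\ell_j)^{-1}\sum_l\xi_lu_l$.

For fixed $l,l'$, the difference $S(t|\mathbf x^{j,l})-S(t|\mathbf x^{j,l'})$ has one sign for all $t$ and $\mathbf x$, and has modulus at most one. So $|u_l-u_{l'}|$ is at least a constant times the average over $h$ of the squared norm of this difference. Averaging over $l,l'$ gives $\ell_j^{-1}\sum_l|u_l|\ge2c_4\theta$.

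The $\min(K,\ell_j)$ largest values of $|u_l|$ carry at least a fraction $1/R$ of this sum. With probability at least $2^{-K-1}$, fair signs agree with the signs of $u_l$ on these labels and contribute a nonnegative amount on the others. Then $U\ge c_4\theta/R$. Such a sign vector is not constant, so a trial does at least as well. Since $M\ge2^{K-1}$, some trial succeeds with probability at least $1-e^{-1/4}>1/5$. □

*Proof of Theorem 3.* By the triangle inequality it suffices to treat one tree. Let $m=\lceil\log_2(L/K)\rceil$ and $k=d(m+\gamma)$. In all three cases $2^{d\gamma}\omega\to0$, so

$$\frac K{d_0}\to0,\qquad\frac{2^kd_0}n\to0,\qquad2^k\Big(\frac KL\Big)^d\frac K{d_0}\to0.\tag{9}$$

Fix a factor $j$, numbers $\theta\in(0,1)$ and $R\ge16c_0$, and an integer $w\ge2d$. Let $u=c_4\theta/R$. Fix $\varepsilon$ so small that the error in Lemma 5 is at most $u^2/4$.

*Step 1: the label sets become small.* Let $\mathscr G$ be the event that the path is $d_0$-regular through depth $k+w$, and that its nodes of depth at least $k$ have at most $RK$ labels of every factor. We claim that

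$$\mathbb P(\mathscr G)\ge1-e^{-R/64}-o(1).$$

Regularity follows from Lemma 4 and (9). In case (c) the bound on the labels is automatic. In cases (a) and (b), consider a factor that still has two or more labels at depth $k$ of a regular path. It was available throughout. Outside an event of probability $o(1)$, it has therefore led, and been split, at least $m$ times. Lemma 1, with $\varphi=0$ and $z=RK/16$, bounds its number of labels by $(\sqrt K+3\sqrt z)^2\le RK$ whenever $\mathbf X$ is tame. This proves the claim.

*Step 2: heterogeneous nodes yield progress.* Call a node *open* if its depth lies in $[k,k+w)$, every factor has at most $RK$ labels in it, $v_j(h)\ge\theta$, and $j$ leads. Openness is determined before the node's trials are drawn. Call an open node *lucky* if some trial on $j$ has $U\ge u$. By Lemma 6,

$$\mathbb E\sum_{\text{open}}\mu(h)\le5\,\mathbb E\sum_{\text{lucky}}\mu(h).$$

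In each lucky node take the first such trial. By Lemma 5, both its daughters have proportions at least a constant times $u$. There are three possibilities.

First, one of these daughters may be inaccurate or have fewer than $d_0$ events. Apply Lemma 3 at each depth, together with (5). The sum of $\mu(h)$ over such nodes is $O\big((ZK+d_0)2^{k+w}/(nu)\big)$, which tends to zero in mean by (9). In all other lucky nodes the trial is an admissible candidate, so the node is split.

Second, the selected split may have an inaccurate daughter. That daughter contains at least $d_0$ cases, so by Lemma 3 there are $O(ZK2^{k+w}/d_0)$ such nodes. Each has mass at most $(RK/L)^d$. Their total mass also tends to zero in mean by (9).

In the remaining nodes, Lemma 5 applies both to the trial and to the selected split. The selected split has a statistic at least as large, so it has $U^2/V\ge u^2/2$. Its value of $\Gamma$ is then at least a constant times $u^2$. The analysis of variance identity gives

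$$\sum_{h\text{ internal}}\mu(h)\Gamma(h)\le\int\|S(\cdot|\mathbf x)-S_{\mathscr X}\|^2\,d\mu\le1.$$

Altogether, the expected number of open nodes on the path is $O(u^{-2})+o(1)$, where the implied constant does not depend on $w$.

*Step 3: the terminal nodes are homogeneous.* Suppose that $\mathscr G$ holds and that $v_j\ge\theta$ in every node of the path. Then $\ell_j\ge2$ throughout, so the path reaches depth $k+w$ with $j$ available. Outside an event of probability $O(1/w)$, factor $j$ leads in at least $w/(2d)$ of the nodes with depth in $[k,k+w)$. All of these are open. By Markov's inequality,

$$\limsup_n\mathbb P\{v_j\ge\theta\text{ along the whole path}\}\le e^{-R/64}+O\big((1+u^{-2})/w\big).$$

Letting $w\to\infty$ and then $R\to\infty$ shows that the left side is zero.

Let $h(\mathbf X)$ be the terminal node of the path. Applying (8) below the first nodes with $v_j<\theta$ gives $\limsup\mathbb Ev_j(h(\mathbf X))\le\theta$. As $\theta$ and $j$ were arbitrary, the inequality of Efron and Stein (1981), applied on each terminal rectangle, yields

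$$\mathbb E\|S(\cdot|\mathbf X)-S_{h(\mathbf X)}\|^2\le\sum_j\mathbb Ev_j(h(\mathbf X))\to0.$$

The curves are bounded and $\alpha_+$-Lipschitz, and $\nu$ dominates a multiple of Lebesgue measure. Hence $\mathbb E\sup_{t\le\tau}|S(t|\mathbf X)-S_{h(\mathbf X)}(t)|\to0$.

*Step 4: the KM curves are accurate.* There are at most $n/d_0$ terminal nodes. For any fixed $\varepsilon$, Lemma 3 bounds the total mass of the inaccurate ones by $ZK/d_0$, which tends to zero in mean.

In an accurate node, integration by parts shows that the Nelson–Aalen estimator $\hat H_h$ is uniformly within $O(\varepsilon)$ of $H_h=-\log S_h$. Duhamel's equation (Andersen et al., 1993) states that

$$\frac{\hat S_h(t)}{S_h(t)}-1=-\int_0^t\frac{\hat S_h(s-)}{S_h(s)}\,d(\hat H_h-H_h)(s).$$

The integrand has uniformly bounded supremum and variation, so $\sup_t|\hat S_h-S_h|=O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. □

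*Proof of Corollary 2.* The first claim of (i) is Corollary 1 with $M=L^d$, and (ii) is Theorem 3(c).

For the remaining claim, apply (6) to each single point of $\mathscr X$. All points are accurate with probability at least $1-c_3L^d\exp(-c_2n/L^d)\to1$. By (5), each then contains at least $d_0$ events. Every candidate is therefore admissible, and the tree isolates every point, as in Ishwaran and Kogalur (2008). The bound on the KM curve in Step 4 finishes the proof. □

*Proof of Theorem 4.* By equivariance, the risk is unchanged if $x_j$ in (2) is replaced by $\sigma_j(x_j)$, where the $\sigma_j$ are independent uniform permutations. Put $\varphi(\mathbf x)=\prod_jg(\sigma_j(x_j))$. By (3), it suffices to show that the prediction $\psi$ of one tree at time $t$ has $\mu(\psi\varphi)\to0$ in probability.

Draw the candidates in advance for every rectangle. The features, the bootstrap indices and the candidates are then independent of $\sigma$. Put $\lambda=\log L$, and note that $M\le n\le L^d$.

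The tree has at most $2n$ nodes. By Hoeffding's inequality there is a constant $c$ such that, with probability tending to one, no split of a factor with at least $c\lambda$ present labels sends more than three quarters of them to one side. Every split removes a present label from each daughter. So with probability tending to one the depth is at most some $D=O(\lambda)$.

The candidates can produce only $\exp(O(\lambda^2))$ rectangles within $D$ splits, and this family is independent of $\sigma$. Apply Hoeffding's inequality for sampling without replacement. With probability tending to one, the average of $g\circ\sigma_j$ over $A_j$ has modulus at most $\lambda^{-1/4}$, for all these rectangles and all $j$ with $\ell_j\ge\lambda^3$.

Define $\mathscr H$ and $j(h)$ as in the proof of Theorem 1, with $J=\{1,\dots,d\}$ and $\Lambda=\lambda^5$. A stopped node with $\ell_{j(h)}<\lambda^3$ has less than a fraction $\lambda^{-2}$ of its parent's mass. Such nodes have total mass $O(D\lambda^{-2})$.

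Labels absent from $h$ travel together below $h$, so (4) applies to $\psi$ itself. With probability tending to one,

$$|\mu(\psi\varphi)|\le\lambda^{-1/4}+O(\lambda^{-1})+n\lambda^{5(d-1)}/L^d\to0.\qquad\square$$
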